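# The fastest emergence of sparse attention: a two-thirds law for a single positional head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zucchet, D'Angelo, Lampinen and Chan found that repetition in the training data shortens the plateau that precedes sparse attention. We determine how much any choice of data can gain in their model: a softmax head with one logit per position and a linear readout, trained by gradient flow on the squared loss from zero initialization. For context length $T$ and normalized data, no curriculum solves the task before time $(1-o(1))(36T^2/5)^{1/3}$, even if it is adaptive and uses false labels. An explicit schedule attains this time, constant included, when the token dimension $d$ is $o(T^{2/3})$. When $d=o(T)$, a constant amount of in-context repetition at random positions has a sharp threshold, at which the emergence time jumps from order $(dT^2)^{1/3}$ to order $dT$ and the model groks. For fixed $d$, we also treat two changes of architecture. With a linear readout of depth $L$, the least time to concentrate attention is $\Theta(T^{2/(L+2)})$. With a relevance flag that is absent at test time, the optimal emergence time is $\Theta((\log T)^{2/3})$, whereas every fixed distribution needs $\Omega(\log^2T)$.

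---

An attention head that must find one token in a long context spends a long time on a loss plateau. Zucchet et al. [1] isolated this effect in a small model. By linearizing the dynamics, they estimated a plateau of order $\sqrt d\,T$, up to a logarithm. They also found that repetition shortens it. Showing one particular token more often reduces their estimate towards order $T$, and copying the relevant token within the context helps too. In their Transformer experiments, however, heavy repetition delays generalization. They therefore proposed adjusting the diversity of the data during training.

We solve the optimization problem behind this proposal for their model, optimizing over all time-dependent training distributions. There are three contributions.

- We prove a lower bound for every normalized curriculum and construct a matching one (Sections 2.2 and 2.3). For long contexts, the optimal time is $\Theta(T^{2/3}+d)$. It is $\Theta((dT^2)^{1/3})$ if every token must keep its original distribution. We find the leading constant whenever the term $d$ is negligible.
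- We compute the emergence time under constant repetition at random positions, on both sides of a sharp threshold (Section 2.4). Acceleration, overfitting and late generalization all occur in this one model.
- We show how the limit changes when the readout is deeper or when attention can read a flag (Section 3). In the second case, a curriculum provably beats every fixed distribution.

All proofs are in the appendix, and none relies on linearizing the dynamics.

## 1 Motivation

**Is the plateau a property of the data or of the model?** An analysis of one distribution cannot say, since another distribution might remove the plateau. A natural attempt is to fill half of the context with copies of the relevant token and then halve their number repeatedly. This takes only $\log T$ stages. Ruling out all such schemes requires a bound that holds for every schedule.

**Why should there be a best amount of repetition?** The gradient on the attention logits is proportional both to the readout weights and to the residual error. Copies of the relevant token make the weights grow faster. They also let the model fit the data with uniform attention, which removes the residual. A good curriculum has to keep both quantities large.

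**Where does the exponent come from?** The squared norm of the readout grows at a bounded rate on any normalized data, so its norm at time $s$ is $O(\sqrt s)$. The reciprocal of an attention weight starts at $T$ and falls at a rate controlled by this norm. Attention can therefore concentrate only once $s^{3/2}$ is of order $T$. We make this argument exact and show that it is tight.

## 2 The limits of data design in single-location regression

### 2.1 The task, the model and the curricula

We use the setting of [1]. The model maps tokens $x_1,\dots,x_T\in\mathbb R^d$ to

$$
y=Wz,\qquad z=\sum_{t=1}^T\alpha_tx_t,\qquad \alpha=\operatorname{softmax}(a),
$$

and starts at $W=0$, $a=0$. At test time the tokens are independent $\mathcal N(0,I/d)$ vectors and the target is $y^*=W^*x_T$, where $W^*$ has unit-norm columns. We call the first $T-1$ tokens *distractors*. The test error is

$$
\mathcal E=\mathbb E\|y-y^*\|^2=\frac1d\|\alpha_TW-W^*\|_F^2+\frac1d\sum_{t<T}\alpha_t^2\|W\|_F^2. \tag{1}
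$$

It starts at $1$. For $\varepsilon\in(0,1)$, the *emergence time* $\tau_\varepsilon$ is the first time at which $\mathcal E\le\varepsilon$.

A *curriculum* is a measurable family $(P_s)_{s\ge0}$ of laws of $(x_1,\dots,x_T,y^*)$. At time $s$, the parameters $(W,a)$ follow the negative gradient of $\frac12\mathbb E_{P_s}\|y-y^*\|^2$. For an integer $1\le m\le d$, the curriculum is *$m$-diverse* if

$$
\mathbb E_{P_s}[x_tx_t^\top]\preceq I/m\quad\text{and}\quad\mathbb E_{P_s}\|y^*\|^2\le1\qquad\text{for all }s,t.
$$

The tokens may depend on each other arbitrarily, the labels may be false, and $P_s$ may be chosen with knowledge of $W^*$ and of the current parameters. The case $m=1$ contains all data with $\mathbb E\|x_t\|^2\le1$ and $\mathbb E\|y^*\|^2\le1$. The case $m=d$ allows any in-context repetition that preserves the distribution of each token. We write

$$
S=\left(\frac{36\,m\,T^2}{5}\right)^{1/3}.
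$$

### 2.2 No curriculum beats the exponent two thirds

**Theorem 1.** *Under every $m$-diverse curriculum, for every position $t$ and time $s$,*

$$
\frac1{\alpha_t(s)}\ \ge\ T-\sqrt{\frac{5s^3}{36m}}-2s. \tag{2}
$$

*Consequently, for a constant $C_\varepsilon$ depending only on $\varepsilon$,*

$$
\tau_\varepsilon\ge\max\Big\{\big(1-C_\varepsilon(m/T)^{1/3}\big)S,\ \ 2(1-\sqrt\varepsilon)^2d\Big\}.
$$

The exponent persists with discrete steps and with individually chosen examples.

**Proposition 2.** *Run $N$ steps of gradient descent from zero, with step sizes at most $1$, on any sequence of minibatches whose tokens and labels lie in the unit ball. Then $1/\alpha_t\ge T-4N^{3/2}$ for every $t$. In particular, no attention weight doubles in fewer than $T^{2/3}/4$ steps.*

These bounds should be compared with the estimate $\sqrt d\,T/B$ in [1] for $B$ copies at fixed positions. That estimate measures the loss on data containing the same repetition. It also runs gradient flow directly on a single logit gap shared by the copies. With separate logits, the velocity of this gap is smaller by a factor $B(T-B)/T$. Theorem 1 shows that the estimate cannot extend to the unrepeated task with separate logits once $B\gg(\sqrt d\,T)^{1/3}$ and $d=o(T)$.

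### 2.3 A repetition schedule attains the bound

The optimal curriculum uses correct labels and two kinds of data. A *fresh token* is an independent uniform draw from $\{\pm b_1,\dots,\pm b_m\}$, where the $b_i$ are the standard basis vectors. A centered Gaussian with the same covariance gives the same flow. The token $x_T$ is always fresh.

- **Bursts of intensity $q\in[-1,1]$.** Each distractor independently equals $\operatorname{sign}(q)\,x_T$ with probability $|q|$, and is fresh otherwise.
- **Decoys.** All distractors equal one common fresh token.

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$. There is a constant $K$ such that, whenever $1\le m\le d$ and $T\ge Km$, an $m$-diverse curriculum with correct labels reaches $\mathcal E\le\varepsilon$ and $\alpha_T\ge1/4$ by time*

$$
(1+\delta)S+8d\log(10/\varepsilon).
$$

*The same holds without negated copies if $S$ is multiplied by $(9/8)^{1/3}\approx1.04$.*

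Together, Theorems 1 and 3 give the two-thirds law. As $T/m\to\infty$, the optimum over $m$-diverse curricula is $\Theta(S+d)$, and

$$
\inf\tau_\varepsilon=(1+o(1))\left(\frac{36\,m\,T^2}{5}\right)^{1/3}\qquad\text{if }d=o(S).
$$

For $m=d$, the only condition is $d=o(T)$. The best possible use of the context thus replaces the scale $\sqrt d\,T$ by its two-thirds power.

The schedule starts with strong bursts and weakens them as the readout grows. It then negates the copies, which shrinks the readout but enlarges the residual that drives attention. After a short period without bursts, decoys concentrate the attention and bring the readout back to its normal scale. Unrepeated data finish the training.

### 2.4 Constant repetition has a sharp threshold

We now train on one fixed distribution: bursts of intensity $q=B/T>0$, with $m=d$. Each context contains about $B$ copies of the relevant token at random positions.

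**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\rho>0$ with $\rho\ne\varepsilon$. Set $B=(\rho\,dT^2/2)^{1/3}$ and let $T/d\to\infty$. Then*

$$
\tau_\varepsilon\sim
\begin{cases}
\left(\dfrac{4dT^2}{\rho^2}\right)^{1/3}\log\dfrac1{1-\sqrt\rho}, & \rho<\varepsilon,\\[3ex]
\dfrac{dT}{2}\left[(\rho-1)_++\log\dfrac{\min(1,\rho)}{\varepsilon}\right], & \rho>\varepsilon.
\end{cases}
$$

*In both cases, the training error falls below any fixed positive level in time $O((dT^2)^{1/3})$.*

Below the threshold, constant repetition is optimal up to a constant factor. For example, $\varepsilon=0.2$ and $\rho=0.18$ give about $2.75\,(dT^2)^{1/3}$, against $1.93\,(dT^2)^{1/3}$ for the best curriculum.

Above the threshold, the model fits the training data by averaging the copies before attention has moved enough. The remaining gradient comes only from the small variance of this average. Generalization then takes time of order $dT$, a factor $\sqrt d$ above the scale reported in [1] for no repetition at all. This is a provable instance of grokking [2]. It qualitatively matches the associative recall experiments of [1], whose generalization behavior their theory does not address.

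## 3 The architecture sets the limit

In this section $d$ and $\varepsilon$ are fixed and $T\to\infty$.

### 3.1 A deeper readout lowers the exponent

Let $y=W_L\cdots W_1z$, where all factors are trainable $d\times d$ matrices. Initially $W_L=0$ and $W_i=I$ for $i<L$.

**Theorem 5.** *For fixed $L\ge1$, the infimum over $1$-diverse curricula of the time needed to reach $\alpha_T\ge1/2$ is $\Theta(T^{2/(L+2)})$. The upper bound uses correct labels and tokens in the unit ball.*

Separate value and output matrices ($L=2$) therefore give the exponent $1/2$. This theorem concerns the attention weight, and we make no claim about the time for the deep readout to fit the test task.

### 3.2 A temporary flag gives an exponential speedup

The Transformer experiments of [1] add a feature that marks the relevant token. When the relevant position is fixed, they find that this feature barely changes the plateau. We show that a curriculum can gain a great deal from such a feature.

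Return to $L=1$ and let the logits be $a_t+\phi f_t$. The flags $f_t\in[0,1]$ are part of the training data, and $\phi$ is a trainable scalar initialized at $0$. All flags are zero at test time, so the position must still be stored in $a$ and the test error is still (1).

**Theorem 6.** *Consider curricula for the flagged model with $\|x_t\|\le1$ almost surely and $\mathbb E\|y^*\|^2\le1$. Then*

$$
\inf\tau_\varepsilon=\Theta\big((\log T)^{2/3}\big),
$$

*and the upper bound uses correct labels. Every such curriculum that is constant in time has $\tau_\varepsilon\ge(2-o(1))\log^2T$.*

The halving scheme of Section 1 works here because all copies train the same parameter $\phi$. Once the flag places half of the attention on position $T$, the logit $a_T$ receives a large gradient. Fading out the flag then transfers the attention pattern to $a_T$.

## 4 Discussion

**Relation to earlier work.** The model, the two forms of repetition and the idea of adapting diversity come from [1], which builds on the study of burstiness by Chan et al. [3]. Yüksel et al. [4] analyze a multi-head version on a fixed distribution. Musat et al. [5] prove a quadratic emergence time for a three-parameter induction head, and Musat et al. [6] study how burstiness affects competing circuits. These works treat specified distributions. We know of no earlier matching bounds on attention emergence over all curricula.

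Several ingredients have precedents. Liu et al. [7] argue that repeating a small dataset helps through layer-wise growth, which is close to the mechanism that we optimize. Lessard et al. [8] formulate the teaching of a least-squares learner as time-optimal control, and Mignacco and Mori [9] apply optimal control to training protocols. The proof of Lemma A1 is a verification argument of the kind standard in control theory. Slow escape from small softmax probabilities is known for policy gradients [10]. The conservation of the mean logit appears in [4], and the balance identities for linear layers appear in [11, 12]. Abbe et al. [13] prove an advantage of curricula for learning parities.

**Is it worth adapting the data?** The answer depends on the model. For the positional head with $m=d=o(T)$ and fixed $\varepsilon$, adaptation gains only a constant factor over well-tuned constant repetition, although Theorem 4 shows that a tuning error can be costly. With a flag, the optimal time is at most of the order of the cube root of the time needed by any fixed distribution.

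**What remains open?** Our results assume the squared loss, the stated initializations and a common learning rate for all parameters. They do not cover Adam, general content-based keys or stacked attention layers, and the upper bounds are for population gradient flow. Theorem 6 shows that a single parameter shared across positions can remove the polynomial barrier. It would be interesting to know which positional encodings have the same effect.

---

# Appendix

## A Proofs for the positional head

### A.1 Conventions and basic identities

Trajectories are locally absolutely continuous, and differential relations hold almost everywhere. Put

$$
\xi=y^*-y,\qquad r=(\mathbb E\|\xi\|^2)^{1/2},\qquad u=\|W\|_F,\qquad Z=\sum_te^{a_t},
$$

with expectations under the current training law. The flow is

$$
\dot W=\mathbb E[\xi z^\top],\qquad \dot a_t=\alpha_t\,\mathbb E\langle\xi,Wx_t-y\rangle. \tag{3}
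$$

The logit velocities sum to zero. Hence $\sum_ta_t=0$, and Jensen's inequality gives $Z\ge T$. Moreover,

$$
\frac{\mathrm d}{\mathrm ds}\frac{u^2}2=\mathbb E\langle\xi,y\rangle=\mathbb E\langle\xi,y^*\rangle-r^2\le r-r^2. \tag{4}
$$

### A.2 The lower bounds

**Lemma A1.** *Let $u,r\ge0$ satisfy $u(0)=0$ and $\frac{\mathrm d}{\mathrm ds}(u^2/2)\le r-r^2$. For every $\tau>0$,*

$$
u(\tau)^2\le\frac\tau2,\qquad\int_0^\tau r\le\tau,\qquad\int_0^\tau r^2\le\tau,\qquad\int_0^\tau ur\le\frac{\sqrt5}6\,\tau^{3/2}.
$$

*Proof.* The first bound follows from $r-r^2\le1/4$. Integrating the hypothesis shows that $r^2$ is integrable and that $\int r^2\le\int r\le(\tau\int r^2)^{1/2}$. This gives the next two bounds.

For the last, choose $H>0$ with $\tau=16H^2/5$. Define $v(s)$, which decreases from $2$ to $0$ on $[0,\tau]$, by

$$
s=2H^2\int_{v(s)}^2w^3(2-w)\,\mathrm dw. \tag{5}
$$

Set $\psi=Hv^2$ and $\bar u=Hv(2-v)$. The function $\psi$ is absolutely continuous, and on $(0,\tau)$

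$$
\dot\psi=-\frac1{Hv^2(2-v)}=-\frac1{2\psi}-\frac1{2\bar u}.
$$

Maximizing first over $r$ and then over $u$ gives

$$
\begin{aligned}
ur+\frac{\mathrm d}{\mathrm ds}\frac{\psi u^2}2
&\le(u+\psi)r-\psi r^2-\frac{u^2}{4\psi}-\frac{u^2}{4\bar u}\\
&\le\frac\psi4+\frac u2-\frac{u^2}{4\bar u}\ \le\ \frac{\psi+\bar u}4=\frac{Hv}2.
\end{aligned}
$$

The product $\psi u^2$ vanishes at both endpoints. Therefore

$$
\int_0^\tau ur\le H^3\int_0^2v^4(2-v)\,\mathrm dv=\frac{32H^3}{15}=\frac{\sqrt5}6\tau^{3/2}.\qquad\square
$$

**Proof of Theorem 1.** Diversity gives $\mathbb E\|Wx_t\|^2\le u^2/m$. Also $-\mathbb E\langle\xi,y\rangle\le r+r^2$. By (3) and $Z\ge T$,

$$
-\frac{\mathrm d}{\mathrm ds}e^{-a_t}=\frac1Z\,\mathbb E\langle\xi,Wx_t-y\rangle\le\frac1T\Big(\frac{ur}{\sqrt m}+r+r^2\Big).
$$

Integrate, apply Lemma A1, and use $1/\alpha_t=Ze^{-a_t}\ge Te^{-a_t}$. This proves (2).

If $\mathcal E(s)\le\varepsilon$, then (1) and the triangle inequality give

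$$
(1-\sqrt\varepsilon)\sqrt d\le\alpha_Tu\le\alpha_T\sqrt{s/2}. \tag{6}
$$

Hence $s\ge2(1-\sqrt\varepsilon)^2d$. If also $s\le S$, then (2) and (6) give

$$
T\Big(1-\frac sS\Big)\le T\Big(1-\Big(\frac sS\Big)^{3/2}\Big)\le2S+\frac{\sqrt S}{1-\sqrt\varepsilon}.
$$

Since $S\ge1$ and $S/T=(36m/(5T))^{1/3}$, the claim follows. $\square$

**Proof of Proposition 2.** Expectations now denote minibatch averages, and primes denote values after one step of size $\eta\le1$. Since $\|z\|\le1$, the gradient in $W$ has norm at most $r$. Thus

$$
u'^2\le u^2+2\eta(r-r^2)+\eta^2r^2\le u^2+\eta(2r-r^2).
$$

Summing over the steps gives $u^2\le N$ throughout and $\sum\eta r^2\le2\sum\eta r$. By Cauchy–Schwarz, $\sum\eta r\le2N$.

The logits still sum to zero, and $a_t'-a_t\le2\eta\alpha_tur$. Convexity of the exponential gives $e^{-a_t'}\ge e^{-a_t}-2\eta ur/T$. Summing yields $1/\alpha_t\ge Te^{-a_t}\ge T-4N^{3/2}$. $\square$

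### A.3 Exact dynamics under bursts and decoys

Let $\Pi$ be the projector onto the first $m$ coordinates. Under both kinds of data, the mean distractor equals $qx_T+\zeta$, where $\zeta$ is uncorrelated with $x_T$ and has covariance $\nu\Pi/m$. For bursts, $\nu=(1-q^2)/(T-1)$, because given $x_T$ the distractors are independent with mean $qx_T$. For decoys, $(q,\nu)=(0,1)$.

The distractor logits remain equal by symmetry. From now on, write

$$
\alpha=\alpha_T,\qquad\beta=\alpha+q(1-\alpha),\qquad\kappa=\frac T{T-1}.
$$

Then $z=\beta x_T+(1-\alpha)\zeta$ and $\dot\alpha=\kappa\alpha(1-\alpha)\dot a_T$. Substitution in (3) shows that the form $W=gW^*\Pi$ is preserved. With $R=1-g\beta$, the flow becomes

$$
\begin{aligned}
m\dot g&=\beta R-\nu g(1-\alpha)^2,\\
\frac{\mathrm d}{\mathrm ds}\frac1\alpha&=-\kappa(1-\alpha)^2g\,\big[(1-q)R+\nu g(1-\alpha)\big].
\end{aligned}\tag{7}
$$

Consider fixed bursts with $m=d$ and $q\ge0$, and any $W$. The training error is

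$$
\mathcal E_q=\frac{\|\beta W-W^*\|_F^2+\nu(1-\alpha)^2\|W\|_F^2}{d}.
$$

The loss $\mathcal E_q/2$ is $\beta^2/d$-strongly convex in $W$. Using $W=W^*/\beta$ to bound its minimum, we obtain

$$
\dot{\mathcal E}_q\le-\frac{2\beta^2}d\big(\mathcal E_q-\min_W\mathcal E_q\big),\qquad\min_W\mathcal E_q\le\frac\nu{\beta^2}. \tag{8}
$$

Next we rescale. Put

$$
\lambda=(T/m)^{1/3},\quad s=m\lambda^2\theta,\quad g=\lambda G,\quad q=Q/\lambda,\quad n=\frac1{T\alpha}.
$$

**Lemma A2.** *Let $Q$ be bounded and piecewise continuous on $[0,\theta_1]$. Suppose that the solution of*

$$
\frac{\mathrm dG}{\mathrm d\theta}=Q(1-GQ),\qquad\frac{\mathrm dn}{\mathrm d\theta}=-G(1-GQ),\qquad(G,n)(0)=(0,1) \tag{9}
$$

*has $n>0$ on this interval. Under bursts of intensity $Q(\theta)/\lambda$, the rescaled solution of (7) converges to it uniformly on $[0,\theta_1]$ as $\lambda\to\infty$, uniformly in $m$.*

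*Proof.* We have $T\ge\lambda^3$. On a compact neighborhood of the limiting trajectory within $\{n>0\}$, it follows that $\alpha$ and $\nu$ are $O(\lambda^{-3})$ and that $\lambda\beta=Q+O(\lambda^{-2})$. The rescaled vector field of (7) therefore differs from that of (9) by $O(1/\lambda)$. The latter is Lipschitz in $(G,n)$, so Grönwall's inequality applies. $\square$

For constant $Q>0$, the solution of (9) is

$$
G=\frac{1-e^{-Q^2\theta}}Q,\qquad n=1-\frac{G^2}{2Q}. \tag{10}
$$

### A.4 The optimal curriculum

We first show how to finish once attention has concentrated.

**Lemma A3.** *Suppose that $W=g_0W^*\Pi$ with $g_0\ge0$, that the distractor logits are equal, that $\alpha\ge1/4$, and that $T-1\ge32/\varepsilon$. Train on decoys for time $2m\log(1+g_0)$. Then train on independent centered tokens of covariance $I/d$ for time $8d\log(10/\varepsilon)$. At the end, $\mathcal E\le\varepsilon$ and $\alpha\ge1/4$.*

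*Proof.* For decoys, (7) reads

$$
m\dot g=\alpha-g\big(\alpha^2+(1-\alpha)^2\big),\qquad\frac{\mathrm d}{\mathrm ds}\frac1\alpha=-\kappa(1-\alpha)^2g\,[1+g(1-2\alpha)]. \tag{11}
$$

The conditions $g\ge0$ and $\alpha\ge1/4$ persist, and $m\dot g\le1-g/2$. The first stage therefore ends with $g\le3$.

In the second stage, $W=W^*\operatorname{diag}(g_1,\dots,g_d)$. With $\nu=1/(T-1)$,

$$
d\,\dot g_i=\alpha(1-\alpha g_i)-\nu(1-\alpha)^2g_i,
$$

and $\dot\alpha$ is a positive multiple of $\sum_ig_i[1-\alpha g_i+\nu(1-\alpha)g_i]$. The vector field does not point outward on any face of the set $\{0\le g_i\le4\text{ for all }i,\ \alpha\ge1/4\}$, so this set is invariant.

The stage starts with $\mathcal E\le4+9\nu\le5$. By (8) with $q=0$, we have $\dot{\mathcal E}\le-(\mathcal E-16\nu)/(8d)$. Since $16\nu\le\varepsilon/2$, the stated time suffices. $\square$

**Proof of Theorem 3.** Let $c_*=(36/5)^{1/3}$, so that $S=c_*m\lambda^2$. If $32H^3/15=1$, then $16H^2/5=c_*$. We can therefore fix $H$ with

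$$
32H^3/15>1,\qquad16H^2/5<(1+\delta/4)c_*.
$$

All constants below are chosen before $\lambda$, which is then taken large.

*Stage 1: bursts.* Define $v(\theta)$ by (5), with $\theta$ in place of $s$, and set

$$
G=Hv(2-v),\qquad Q=\frac{v-1}{Hv^2(2-v)}. \tag{12}
$$

Then $1-GQ=1/v$ and $\mathrm dG/\mathrm d\theta=Q/v$, so this path solves the first equation of (9). It lasts $16H^2/5$ and lowers $n$ by

$$
2H^3\int_0^2v^3(2-v)^2\,\mathrm dv=\frac{32H^3}{15}>1.
$$

The control is unbounded at both ends, so we truncate it. Take $v_0<2$ close to $2$ and put $G_0=Hv_0(2-v_0)$. By (10), the constant control $1/(2G_0)$ reaches $G=G_0$ in time $4G_0^2\log2$ and lowers $n$ by $G_0^3$. Choose $v_0$ so that this time is at most $\delta c_*/4$, that $G_0<1$, and that the part $v<v_0$ of (12) still lowers $n$ by more than $1$.

Use this constant control and then follow (12) from $v_0$. The solution of (9) reaches $n=0$ at some $v>0$, by time $(1+\delta/2)c_*$. Let $G_1>0$ be the value of $G$ there. Stop slightly earlier, when $n=\gamma$ for a small $\gamma>0$. By Lemma A2, the true flow then satisfies

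$$
1/\alpha\le2\gamma T,\qquad g\ge\lambda G_1/2,\qquad g\alpha<1/2.
$$

*Stage 2: no bursts.* Use $q=0$ until $g\alpha=1/2$. During this stage $m\dot g\ge-g/(T-1)$. For at least the first $m\lambda^2$ units of time, we therefore have $g\ge\lambda G_1/4$, and hence $\alpha\le1/2$. Equation (7) then gives

$$
\frac{\mathrm d}{\mathrm ds}\frac1\alpha\le-\frac g8\le-\frac{\lambda G_1}{32}.
$$

Choose $\gamma$ so that $64\gamma/G_1\le\delta/4$. The stage then ends within time $64\gamma m\lambda^2/G_1\le\delta S/4$. At its end, $1/\alpha=2g_2$ with $g_2\ge\lambda G_1/4$.

*Stage 3: decoys.* While $\alpha\le1/4$, equation (11) gives $\dot g\ge-g$ and $\frac{\mathrm d}{\mathrm ds}(1/\alpha)\le-g^2/4$. If this lasted one unit of time, $1/\alpha$ would fall by at least $g_2^2/(4e^2)>2g_2$, which is impossible. So $\alpha$ reaches $1/4$ within one unit of time.

At that moment $g=O(\lambda)$, because $mg^2=u^2\le s/2$. Now apply Lemma A3. The total time spent on decoys is $O(m\log\lambda)\le\delta S/4$, which proves the first claim.

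*Avoiding negated copies.* Follow (12) only until $v=1$, so that $Q\ge0$. This takes time $13H^2/5$, lowers $n$ by $7H^3/5$ and ends at $G=H$. Then use $Q=0$ for time $H^2$, which lowers $n$ by a further $H^3$. The total decrease is $1$ when $H^3=5/12$, and the total time is then $(81/10)^{1/3}=(9/8)^{1/3}c_*$. Take $H$ slightly larger, truncate as before, and repeat Stages 2 and 3. $\square$

### A.5 The threshold for constant repetition

**Proof of Theorem 4.** Here $m=d$ and $2q^3T=\rho d$. Thus

$$
q\to0,\qquad q^2T\to\infty,\qquad q^2(\log T)/d\to0.
$$

Every $o(1)$ below is uniform over the times considered.

*Step 1: bounds valid at all times.* We have $g\ge0$, since $\dot g>0$ at $g=0$. The training error $\mathcal E_q=R^2+\nu g^2(1-\alpha)^2$ decreases from $1$, so $g\le2/\beta\le2/\max(q,\alpha)$. By (8),

$$
R^2\le\mathcal E_q\le e^{-2q^2s/d}+o(1). \tag{13}
$$

This proves the claim about the training error, because $d/q^2=(4dT^2/\rho^2)^{1/3}$.

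If $R<-2\nu/(q(1-q))$, then both $g$ and $\alpha$ decrease by (7), so $R$ increases. Hence $R\ge-o(1)$ at all times.

*Step 2: a slow variable.* Define

$$
F(\alpha)=\frac1\kappa\int_{1/T}^\alpha\frac{w+q/(1-q)}{w^2(1-w)^2}\,\mathrm dw.
$$

By (7), $\dot F=g\beta R+\nu g^2(1-\alpha)\beta/(1-q)$. Using $\beta+(1-q)(1-\alpha)=1$, we obtain the exact identity

$$
\frac{\mathrm d}{\mathrm ds}\Big(F-\frac{d\,g^2}2\Big)=\frac{\nu(1-\alpha)g^2}{1-q}.
$$

In particular $F\ge0$, so $\alpha\ge1/T$. Put

$$
h=qg,\qquad k=\alpha g,\qquad\ell=\rho+h^2-\frac{2q^2}dF.
$$

Then $0\le h,k\le2$, and

$$
\ell(0)=\rho,\qquad\dot\ell=-\frac{2(1+q)(1-\alpha)}{d(T-1)}\,h^2. \tag{14}
$$

For $1/T\le\alpha\le\sqrt q$, we have $F=(1+o(1))[q(T-1/\alpha)+\log(T\alpha)]$. In this range it follows that $\ell=\rho n+h^2+o(1)$. At $\alpha=\sqrt q$, both $n$ and $h\le2\sqrt q$ are $o(1)$, so $\ell=o(1)$ there.

Let $I$ be the initial time interval on which $\ell\ge\frac12\min(\rho,\varepsilon)$. By the preceding paragraph, $\alpha<\sqrt q$ throughout $I$. On $I$ we therefore have

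$$
\begin{aligned}
\ell&=\rho n+h^2+o(1), & 1-k&=h+R+o(1),\\
\mathcal E&=(1-k)^2+o(1), & nk&=g/T=o(1).
\end{aligned}\tag{15}
$$

*Step 3: the test error in terms of $\ell$.* At each time in $I$, at least one of $k$ and $n$ is $o(1)$. If $k=o(1)$, then $\mathcal E=1+o(1)$. If $n=o(1)$, then $h^2=\ell+o(1)$, and $R\ge-o(1)$ gives $\mathcal E\ge\ell-o(1)$. Thus

$$
\mathcal E\ge\min(1,\ell)-o(1)\qquad\text{on }I. \tag{16}
$$

Let $s_0=d/q^{5/2}$, which is $o(dT)$. By (14), $\ell=\rho+o(1)$ on $[0,s_0]$, so this interval lies in $I$. By (13), $R=o(1)$ for $s\ge s_0$. For these later times, the case $k=o(1)$ gives $h=1+o(1)$ and $\ell\ge1-o(1)$. The case $n=o(1)$ gives $\ell=h^2+o(1)\le1+o(1)$. In either case,

$$
\mathcal E=h^2+o(1)=\min(1,\ell)+o(1)\qquad\text{on }I\cap[s_0,\infty). \tag{17}
$$

*Step 4: the case $\rho>\varepsilon$.* By (16), emergence does not occur before $s_0$. Afterwards, (14) and (17) give $\dot\ell=-(2+o(1))\min(1,\ell)/(dT)$ on $I$, and emergence occurs at $\ell=\varepsilon+o(1)$. Hence

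$$
\tau_\varepsilon\sim\frac{dT}2\int_\varepsilon^\rho\frac{\mathrm d\ell}{\min(1,\ell)},
$$

which is the stated formula.

*Step 5: the case $\rho<\varepsilon$.* Here $Q=(\rho/2)^{1/3}$. The limiting solution (10) has $h=1-e^{-q^2s/d}$ and $n=1-h^2/\rho$. It reaches $n=0$ at

$$
s_*=\frac d{q^2}\log\frac1{1-\sqrt\rho}=o(s_0).
$$

Fix $\gamma\in(0,1/4)$, and let $s_\gamma<s_*$ be the time at which it reaches $n=\gamma$. By Lemma A2 and (15), the true flow has $k=o(1)$ on $[0,s_\gamma]$ and $n(s_\gamma)\le2\gamma$. In particular $\tau_\varepsilon>s_\gamma$.

On $[s_\gamma,\min(\tau_\varepsilon,s_0)]$, equation (15) and $R\ge-o(1)$ give $1-k\ge\sqrt\varepsilon-o(1)$ and $h\le\sqrt\rho+o(1)$. Hence $R\ge\sqrt\varepsilon-\sqrt\rho-o(1)>0$. So $n$ decreases on this interval, and $h^2\ge\rho/2-o(1)$.

By (7), $\frac{\mathrm d}{\mathrm ds}(1/\alpha)\le-c/q$ there, with $c>0$ depending only on $\rho$ and $\varepsilon$. The interval therefore has length at most $2\gamma Tq/c=O(\gamma)s_*$, and it must end at $\tau_\varepsilon$. Since $s_\gamma/s_*\to1$ as $\gamma\to0$, we conclude that $\tau_\varepsilon\sim s_*$. $\square$

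## B Proofs for the modified architectures

### B.1 Deep readouts

**Proof of Theorem 5.** *Lower bound.* Every layer satisfies $\frac{\mathrm d}{\mathrm ds}\frac12\|W_i\|_F^2=\mathbb E\langle\xi,y\rangle$. Lemma A1 therefore applies to $u=\|W_L\|_F$, and $\|W_i\|_F^2=d+u^2$ for $i<L$. Hence $\|W_L\cdots W_1\|_F\le(d+s/2)^{L/2}$. The argument for (2) gives

$$
1/\alpha_T\ge T-s(d+s/2)^{L/2}-2s.
$$

So $\alpha_T\ge1/2$ requires $s=\Omega(T^{2/(L+2)})$.

*Upper bound.* Let $x_T=b_1$, and let every distractor equal $c\,b_1$. Then $z=\beta b_1$ with $\beta=\alpha+(1-\alpha)c$. As long as $\alpha\le1/2$, every $\beta\in[0,1]$ is obtained from some $c\in[-1,1]$. The flow preserves the form

$$
W_L=w\,W^*b_1b_1^\top,\qquad W_i=I+(\omega-1)b_1b_1^\top\quad(i<L),\qquad\omega=\sqrt{1+w^2}.
$$

With $g=w\omega^{L-1}$ and $R=1-g\beta$, it satisfies

$$
\dot w=\beta R\,\omega^{L-1},\qquad\dot a_T=\alpha g(1-\beta)R.
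$$

First choose $\beta=1/(2\max(1,g))$, under which $\alpha$ does not decrease. While $g\le1$ we have $\dot w\ge1/4$, and afterwards $w\dot w=1/4$. For any $U\ge1$, we therefore reach $w=U$ by time $4+2U^2$, unless $\alpha$ has already reached $1/2$.

Then choose $\beta=0$. All the matrices stop moving, and

$$
\frac{\mathrm d}{\mathrm ds}\frac1\alpha=-\kappa(1-\alpha)g\le-\frac{U^L}2
$$

until $\alpha=1/2$. The total time is at most $4+2U^2+2T/U^L$. Take $U=T^{1/(L+2)}$. $\square$

### B.2 The flagged model

**Proof of Theorem 6.** The attention weights may now be random, and

$$
\dot a_t=\mathbb E\big[\alpha_t\langle\xi,W(x_t-z)\rangle\big],\qquad\dot\phi=\sum_t\mathbb E\big[f_t\alpha_t\langle\xi,W(x_t-z)\rangle\big].
$$

Inequality (4) and the identity $\sum_ta_t=0$ still hold.

*Lower bounds.* At test time $\alpha_T\le e^{a_T}/T$. By (6), emergence at time $s$ requires

$$
a_T(s)+\tfrac12\log s\ge\log T-O(1). \tag{18}
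$$

For any curriculum, $\dot a_T\le2ur$. Lemma A1 gives $a_T\le\frac{\sqrt5}3s^{3/2}$, so (18) forces $s=\Omega((\log T)^{2/3})$.

For a fixed distribution, the time integral of the squared parameter velocity equals the decrease of the loss, which is at most $1/2$. Cauchy–Schwarz gives $a_T\le\sqrt{s/2}$. Now (18) forces $s\ge(2-o(1))\log^2T$.

*Upper bound.* Put $U=(\log T)^{1/3}$ and $\Delta=a_T-a_1$. Every stage treats the distractors symmetrically, so their logits stay equal and $\dot\Delta=\kappa\dot a_T$.

*Stage 1: grow the readout.* With all flags zero, run the first stage of Appendix B.1 with $L=1$. By time $4+2U^2$ we reach $W=UW^*b_1b_1^\top$, with $\phi=0$ and $\Delta\ge0$. For large $T$, Theorem 1 gives $\alpha_T\le2/T$ throughout.

*Stage 2: train the flag.* Draw a uniformly random set $A$ of $B$ positions containing $T$. Set $f_t=1$ on $A$ and $f_t=0$ elsewhere. The attention mass $\mu$ of $A$ is deterministic and satisfies

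$$
\frac\mu{1-\mu}=\frac{e^\phi(e^\Delta+B-1)}{T-B}. \tag{19}
$$

Place the token $b_1$ on $A$ and the token $-\frac\mu{1-\mu}b_1$ elsewhere. These tokens are admissible while $\mu\le1/2$. They give $z=0$, so

$$
\dot W=0,\qquad\dot\phi=U\mu,\qquad\dot\Delta=\kappa U\alpha_T>0.
$$

Start with $B$ a power of two in $(T/8,T/4]$, so that $1/8<\mu<1/2$. For fixed $B$, the mass $\mu$ increases. Whenever it reaches $1/2$ and $B>1$, halve $B$. Since $\Delta\ge0$ and $B\le T/4$, halving multiplies the ratio (19) by at least $3/8$. Thus $\mu$ always stays in $[1/8,1/2]$.

It follows that $\dot\phi\ge U/8$, while (19) forces $\phi\le\log T$. Within time $8(\log T)/U$ we therefore reach $B=1$ and $\mu=1/2$. At that moment $\phi>0$ and $\phi+\Delta=\log(T-1)$.

*Stage 3: fade the flag.* Use $x_T=b_1$ and unflagged distractors $-b_1$, and set

$$
f_T=\frac{\log(T-1)-\Delta}\phi.
$$

This holds $\alpha_T=1/2$ and $z=0$. Hence $\dot W=0$, $\dot\phi\ge0$ and $\dot\Delta\ge U/2$. The flag decreases from $1$ to $0$ within time $2(\log T)/U$. The model then has $\alpha_T=1/2$ with no flag.

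*Stage 4: finish.* Keep all flags at zero and apply Lemma A3 with $m=1$ and $g_0=U$, using signed basis vectors as tokens. The total time is at most

$$
4+12(\log T)^{2/3}+2\log(1+U)+8d\log(10/\varepsilon),
$$

which is $O((\log T)^{2/3})$ for fixed $d$ and $\varepsilon$. $\square$
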